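# Multilevel kernel splitting without neighbor interactions: bounded rank for power-law kernels takes exactly $d+1$ trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual-space multilevel kernel-splitting (DMK) method of Jiang and Greengard writes a kernel matrix as a sum over scales, and thereby shortens the interaction list of a box from $6^d-3^d$ boxes to $3^d$. We determine how far this additive idea can be taken. Interactions between neighboring boxes disappear if the matrix is a sum of $m$ hierarchically semiseparable (HSS) matrices, each on its own tree. We consider kernels of power type in $d$ dimensions, including the three-dimensional Laplace and Yukawa kernels, approximated entrywise to a fixed relative precision. With $m=d+1$, the DMK matrix can be regrouped so that all ranks are independent of the number $N$ of points. This number of trees is optimal, even if the trees and the summands are arbitrary. On a uniform grid, the least possible rank is $\Theta(\log N)$ for $m=d$ and at least a positive power of $N$ for $m<d$. For the $1/r$ kernel on a three-dimensional grid, the least ranks with two, three and four trees are $\Theta(N^{1/3})$, $\Theta(\log N)$ and $\Theta(1)$.

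## 1. Introduction

Let $P\subset[0,1)^d$ be a set of $N$ points carrying charges $\rho(y)$, and consider the potentials

$$u(x)=\sum_{y\in P,\ y\ne x}K(|x-y|)\,\rho(y),\qquad x\in P. \tag{1.1}$$

Tree-based algorithms for (1.1) can be compared by the number of boxes with which a box exchanges data on its own level. In the fast multipole method (FMM) [10], that number is $6^d-3^d$, or 189 in three dimensions. The DMK method of Jiang and Greengard [14], which builds on multilevel summation [4], needs only the $3^d$ *colleagues* of a box: the box itself and those that touch it. The saving comes from writing the matrix as a sum of matrices rather than partitioning it into blocks. Jiang and Greengard close by suggesting that such sums might also lead to fast solvers.

The extreme case of a short interaction list is also the classical setting for fast solvers. A *cluster tree* on $P$ is a rooted binary tree whose leaves are the points of $P$. The set of leaves below a node is a *cluster*. A matrix $H$ has *HSS rank* at most $R$ on the tree if

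$$\operatorname{rank}H[I,P\setminus I]\le R\quad\text{and}\quad\operatorname{rank}H[P\setminus I,I]\le R\qquad\text{for every cluster } I.$$

Such a matrix is applied in an upward and a downward pass in which each node communicates only with its parent and children. For fixed $R$, a nonsingular system is solved directly in $O(N)$ operations [7, 12, 16]. For $d\ge2$, however, the HSS rank of a kernel matrix on the usual trees grows like a power of $N$. We ask how much is gained by allowing a *sum* of HSS matrices on different trees.

We assume that, for some $\alpha>0$,

$$K(r)=\int_0^\infty w(t)e^{-r^2t^2}dt,\qquad |w(t)|\le C_Kt^{\alpha-1},\qquad |K(r)|\ge c_Kr^{-\alpha}\ \ (0<r\le\sqrt d), \tag{1.2}$$

with $c_K>0$. This covers the power functions $r^{-\alpha}$ and the Yukawa kernel $e^{-\lambda r}/r$ with fixed $\lambda$ [14, Appendix A]. A matrix $A$ is an *$\epsilon$-approximation* if

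$$|A_{xy}-K(|x-y|)|\le\epsilon\,|K(|x-y|)|\qquad\text{for all }x\ne y.$$

Its diagonal is unrestricted. Let $R_m(P)$ be the least $R$ for which some $\epsilon$-approximation equals $H_1+\dots+H_m$, where each $H_j$ has HSS rank at most $R$ on some cluster tree $T_j$.

**Theorem 1.1.** *Let $K$ satisfy (1.2) and let $0<\epsilon\le1/2$. For $n\ge2$, let $P_n=\{0,\frac1n,\dots,\frac{n-1}n\}^d$ and $N=n^d$. Put $\beta=1$ if $\alpha>1/2$, and $\beta=\alpha$ otherwise. There are constants $c,C>0$, depending only on $d$ and $K$, such that the following hold.*

*(a) $R_{d+1}(P)\le C\log^d(2/\epsilon)$ for every finite $P\subset[0,1)^d$.*

*(b) $c\log N\le R_d(P_n)\le C\log^d(2/\epsilon)\,\log N$.*

*(c) If $1\le m<d$, then $c\,n^{\beta/6^m}\le R_m(P_n)\le C\log^d(2/\epsilon)\,n^{d-m}$. If also $m\le2$, then $R_m(P_n)\ge c\,n^\beta$.*

*(d) If $d=3$ and $\alpha\ge1$, then $R_1(P_n)\ge c\,n^2/\log n$.*

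For $K(r)=1/r$ and fixed $\epsilon$, the least rank on a uniform grid therefore has the following order.

| | one tree | two trees | three trees | four trees |
|---|---|---|---|---|
| $d=2$ | $N^{1/2}$ | $\log N$ | $1$ | $1$ |
| $d=3$ | $N^{2/3}$, up to a factor $\log N$ | $N^{1/3}$ | $\log N$ | $1$ |

Three features of the result should be noted.

1. The upper bounds come from an exact regrouping of the DMK matrix. The regrouping adds no error and applies to any kernel and any splitting.
2. In the lower bounds, the trees need not be geometric or balanced. The summands need not resemble the kernel, and may have large entries that cancel.
3. The lower bounds use only the magnitudes of the entries, up to a constant factor. They do not cover the logarithmic kernel.

The ranks arising from a single geometric tree are well understood; see [11, 12], and [15] for boxes sharing a face of any dimension. We include the one-tree bounds for completeness. Shifted dyadic grids are a standard device, and it is known that $d+1$ of them suffice to place every ball in a cell of comparable size [6, 9].

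The closest lower bounds concern *tree covers*, in which every distance must be approximated by the path length in one of several trees. Topological methods were brought to that problem in [3, 8], and two recent preprints [17, 18] show that the least number of trees giving constant stretch in $\mathbb R^d$ is $d$. Proposition 5.5 below is a topological statement of the same kind. Stretch bounds do not give rank bounds, however, and the answers differ: $d$ trees suffice for bounded stretch but not for bounded rank. To our knowledge, lower bounds for sums of HSS matrices on unrelated trees are new.

Section 2 collects the tools. Section 3 proves the upper bounds. Section 4 proves the lower bounds for one and two trees, and section 5 treats any number of trees. Section 6 lists what remains open.

## 2. Mathematical preliminaries and notation

We write $|x|$ for the Euclidean norm and $\|x\|$ for the maximum norm. Distances between sets and diameters refer to the maximum norm, and $U^\delta$ is the closed $\delta$-neighborhood of $U$.

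For the lower bounds we rescale the grid to $G=\{0,\dots,n-1\}^d$. A scalar multiple $B$ of any $\epsilon$-approximation then satisfies

$$\kappa^{-1}\|x-y\|^{-\alpha}\le|B_{xy}|\le\kappa\|x-y\|^{-\alpha},\qquad x,y\in G,\ x\ne y, \tag{2.1}$$

with $\kappa$ depending only on $d$ and $K$. In sections 2, 4 and 5 we assume only that $B$ satisfies (2.1) and that

$$B=H_1+\dots+H_m,\qquad H_j\text{ of HSS rank at most }R\text{ on }T_j. \tag{2.2}$$

Constants in those sections depend only on $d,\alpha,\kappa$. Since $B$ is not diagonal, $R\ge1$.

### 2.1. Cuts and contact sets

A *cut* of a tree is a cluster or the complement of one. Given $M\ge2$ marked leaves, some cluster contains between $M/3$ and $2M/3$ of them. To find it, descend from the root into the child with more marks until at most $2M/3$ remain.

**Definition 2.1.** A pair $(X,Y)$ of disjoint subsets of $G$ is *$k$-separated* if each of $T_1,\dots,T_k$ has a cut that contains $X$ and misses $Y$. The *contact set* of the pair at scale $\sigma\ge1$ is

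$$Z_\sigma(X,Y)=X^\sigma\cap Y^\sigma\subset\mathbb R^d.$$

A contact set is a finite union of closed boxes. By (2.2),

$$\operatorname{rank}B[X,Y]\le mR\qquad\text{if }(X,Y)\text{ is }m\text{-separated}. \tag{2.3}$$

This is our only use of the HSS structure.

To bound ranks from below, we use a standard inequality (see, for example, [1]). If an $M\times M$ matrix $E$ has unit diagonal, then

$$\operatorname{rank}E\ge M^2/\|E\|_F^2. \tag{2.4}$$

Indeed, $M=\operatorname{tr}E$ is at most the sum of the singular values, and the Cauchy–Schwarz inequality applies.

**Lemma 2.2.** *Let $m\le d$, let $(X,Y)$ be $m$-separated, and let $\sigma\ge1$. The projection of $Z_\sigma(X,Y)$ on each coordinate axis has measure at most $CR^{1/\beta}\sigma$.*

*Proof.* Choose a maximal family $z_1,\dots,z_M\in Z_\sigma(X,Y)$ whose projections are at least $4\sigma$ apart, numbered in increasing order. The projection of the contact set has measure at most $8\sigma M$. Pick $x_a\in X$ and $y_a\in Y$ within $\sigma$ of $z_a$. Then

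$$\|x_a-y_a\|\le2\sigma,\qquad \|x_a-y_b\|\ge2\sigma|a-b|.$$

Divide each row of $(B_{x_ay_b})$ by its diagonal entry. The resulting matrix $E$ satisfies $|E_{ab}|\le\kappa^2|a-b|^{-\alpha}$ for $a\ne b$, so $\|E\|_F^2\le CM^{2-\beta}$. By (2.3) and (2.4), $mR\ge cM^\beta$. ∎

### 2.2. Continuous maps into a tree

Let $|T|$ be the metric tree obtained by giving each edge of $T$ unit length. A point $\tau\in|T|$ partitions the leaves into two or three *branches*. If $\tau$ is not a leaf, these are the leaf sets of the components of $|T|\setminus\{\tau\}$. If $\tau$ is a leaf, they are $\{\tau\}$ and its complement. Every branch is a cut. If $\tau$ lies on the path joining two distinct leaves, those leaves are in different branches.

**Lemma 2.3.** *Let $X\subset G$, let $W\subset X^\sigma$ be compact, and put $S(z)=\{x\in X:\|z-x\|<2\sigma\}$. There is a continuous map $f:W\to|T|$ with the following property. If $z\in W$, $y\in G$ and $S(z)\ne\{y\}$, then $y$ and some $x\in S(z)$ lie in different branches at $f(z)$.*

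*Proof.* Let $f(z)$ be the minimizer over $\tau\in|T|$ of

$$\sum_{x\in X}(2\sigma-\|z-x\|)_+\operatorname{dist}_T(\tau,x)^2.$$

The weights are not all zero, and each squared distance is strictly convex along paths in $|T|$. The minimizer is therefore unique, and by compactness it depends continuously on $z$.

It lies in every subtree containing $S(z)$, because projecting an outside point onto such a subtree decreases all the relevant distances. The union of the paths from $y$ to the points of $S(z)\setminus\{y\}$ is one such subtree. Hence $f(z)$ lies on one of these paths. ∎

### 2.3. Facts about dimension

We use two classical results [13]. First, every open cover of a compact $m$-dimensional polyhedron has a finite open refinement in which no point is covered more than $m+1$ times. Second, Lebesgue's covering theorem states that if no member of a finite open cover of the $d$-cube meets two opposite faces, then some point is covered at least $d+1$ times.

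For a bounded set, $\dim$ denotes the upper box-counting dimension. It does not increase under Lipschitz maps, the dimension of a finite union is the largest dimension of a member, and $\dim(U\times[0,1])\le\dim U+1$. A subset of $\mathbb R^d$ with nonempty interior has dimension $d$.

## 3. DMK without colleagues

### 3.1. The DMK matrix

Let $Q$ range over the half-open dyadic boxes of $[0,1)^d$. Boxes at level $l$ have side $2^{-l}$, and $Q^*\subset\mathbb R^d$ denotes the concentric half-open box with three times the side.

**Definition 3.1.** A *DMK matrix* of order $p$ and depth $L$ is a diagonal matrix plus

$$\sum_{l=0}^{L}\ \sum_{Q\text{ at level }l}F_Q(x,y),\qquad x,y\in P.$$

Here $F_Q$ vanishes outside $Q^*\times Q$. On $Q'\times Q$, for each colleague $Q'$, it is a polynomial of degree less than $p$ in each coordinate.

The algorithm of [14] applies a matrix of this form when its tree is refined until the residual kernel couples no two distinct points. The term $F_Q$ takes the proxy charges of $Q$, through plane waves, to local expansions on the colleagues. It has rank at most $p^d$. We need the accuracy of the Gaussian splitting of [14] in relative form.

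**Lemma 3.2.** *Let $K$ satisfy (1.2), and suppose that distinct points of $P$ satisfy $|x-y|\ge2^{-L}$. Then some DMK matrix of depth $L$ and order $p\le C\log(2/\epsilon)$ is an $\epsilon$-approximation.*

*Proof.* Let $b\ge1$, $t_0=0$ and $t_l=b2^l$ for $l\ge1$. Define

$$D_l(x,y)=\int_{t_l}^{t_{l+1}}w(t)\,e^{-t^2\sum_i(x_i-y_i)^2}dt.$$

For $Q$ at level $l$, let $F_Q$ be the tensor-product Chebyshev interpolant of $D_l$ on each $Q'\times Q$.

The function $D_l$ is entire. On the product of the Bernstein ellipses with parameter 2 we have $|\operatorname{Im}(x_i-y_i)|\le2^{-l}$, so $|D_l|\le C(b2^l)^\alpha e^{4db^2}$ there. The usual estimate for Chebyshev coefficients [19, Chapter 8], applied in each variable, bounds the interpolation error by $C2^{-p}$ times this quantity. With $p=\lceil(4d+1)b^2/\log2\rceil$, the error is at most $C(b2^l)^\alpha e^{-b^2}$.

Fix $x\ne y$ and put $r=|x-y|$. Let $l_*\le L$ be the last level at which their boxes are colleagues; they are then colleagues at all coarser levels. Since $r\le2\sqrt d\,2^{-l_*}$, the interpolation errors on levels $0,\dots,l_*$ sum to at most $Cb^\alpha e^{-b^2}r^{-\alpha}$.

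The omitted part of (1.2) is the integral over $t\ge t_{l_*+1}$. We have $r\ge2^{-l_*-1}$, by the choice of $l_*$ if $l_*<L$ and by hypothesis if $l_*=L$. The omitted part is thus at most

$$Cr^{-\alpha}\int_b^\infty s^{\alpha-1}e^{-s^2}ds.$$

The total error is at most $Ce^{-b^2/2}|K(r)|$, and it suffices to take $b^2=C\log(2/\epsilon)$. ∎

### 3.2. Regrouping on shifted trees

Let $1\le m\le d+1$, and let $\nu$ be the odd member of $\{d+1,d+2\}$. For $j=1,\dots,m$ and $k\ge0$, the level-$k$ *walls* of grid $j$ are the hyperplanes

$$x_i\in j/\nu+2^{-k}\mathbb Z,\qquad i=1,\dots,d.$$

They bound nested half-open *cells*. For $j\ne j'$, the number $2^k(j-j')/\nu$ is never an integer. Consequently,

$$\text{distinct parallel level-}k\text{ walls are at least }2^{-k}/\nu\text{ apart, and no two grids share one.} \tag{3.1}$$

The tree $T_j$ is the hierarchy of cells of grid $j$, restricted to $P$ and refined down to single points, with root $P$. We make it binary by inserting intermediate nodes and deleting empty or repeated ones. Every cluster is then the set of points in a union of at most $2^d$ cells of one level.

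The regrouping has three steps.

(i) For each box $Q$ and each $j$, find the first level $k_j(Q)$ at which $Q^*$ is not contained in a single cell of grid $j$.

(ii) Assign $Q$ to an index $j$ that maximizes $k_j(Q)$.

(iii) Let $H_j$ be the sum of the $F_Q$ assigned to $j$. Add the diagonal part to $H_1$.

**Theorem 3.3.** *Every DMK matrix of order $p$ and depth $L$ equals $H_1+\dots+H_m$. For a cluster $I$ of $T_j$ formed from level-$k$ cells, both $H_j[I,P\setminus I]$ and $H_j[P\setminus I,I]$ have rank at most*

$$C_d\,p^d\Big(1+\sum_{i=1}^{L-k}2^{i(d-m)}\Big). \tag{3.2}$$

*Proof.* At the cost of a factor $2^d$, we may assume that $I$ consists of the points in one level-$k$ cell $\Omega$.

Consider first the terms $F_Q$ at levels $l\le k$. As a function of the variable lying in $\Omega$, each is a polynomial on every dyadic box of level $k$. At most $2^d$ such boxes meet $\Omega$. These terms together therefore contribute rank at most $2^dp^d$.

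Now let $l=k+i$ with $i\ge1$. A box $Q$ assigned to $j$ contributes only if $Q^*$ meets both $\Omega$ and its complement, and it then contributes rank at most $p^d$. We count these boxes. Each coordinate of $Q$ has at most $2^i+3$ possible values, so there are $O(1)$ such boxes when $2^i\le3\nu$.

Suppose that $2^i>3\nu$. For a contributing box, $k_j(Q)\le k$. By step (ii), $k_{j'}(Q)\le k$ for every $j'$, so $Q^*$ meets a level-$k$ wall of *every* grid. The side of $Q^*$ is less than $2^{-k}/\nu$. By (3.1), these $m$ walls are normal to $m$ different axes.

This is impossible if $m=d+1$. If $m\le d$, each of the $m$ corresponding coordinates of $Q$ has $O(1)$ possible values, since only $O(1)$ level-$k$ walls pass within $2^{-k}$ of $\Omega$. Hence at most $C_d2^{i(d-m)}$ boxes contribute. Summing over $i$ gives (3.2). ∎

For $m=d+1$, the bound (3.2) is at most $2C_dp^d$ for every $L$. On $P_n$ we may take $L=\lceil\log_2n\rceil$. Lemma 3.2 and Theorem 3.3 thus give all the upper bounds in Theorem 1.1.

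**Remark 3.4.** The ranks in (3.2) decrease toward the leaves. On the grid with $d=3$, $m=2$ and fixed $\epsilon$, level $k$ has $O(8^k)$ nodes of rank $O(2^{L-k})$. The work at a node in HSS elimination [7] is cubic in the ranks of the node and its children. Each of the two summands can therefore be factored in $O(N\log N)$ operations. The same count for a single tree gives $O(N^2)$.

## 4. Lower bounds for one and two trees

With at most two trees, it is enough to examine interactions at the scale of the grid spacing.

**Theorem 4.1.** *Assume (2.1) and (2.2), with $m\le2$ and $m<d$. Then $R\ge cn^\beta$.*

*Proof.* Apply Lemma 2.3 to each tree, with $X=G$, $\sigma=1$ and $W=[0,n-1]^d$. This gives a continuous map

$$f:W\to|T_1|\times\dots\times|T_m|.$$

Every $S(z)$ has at least two points. If $f(z)=(\tau_1,\dots,\tau_m)$, the set $S(z)$ therefore meets at least two branches at each $\tau_j$.

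We claim that a single pair of points of $S(z)$ lies in different branches at every $\tau_j$. Only $m=2$ needs an argument. Take $x,x'\in S(z)$ in different branches at $\tau_1$. If they share a branch at $\tau_2$, take $y\in S(z)$ outside that branch. Then $\tau_1$ separates $y$ from at least one of $x,x'$, and this gives the pair.

It follows that each fiber of $f$ lies in the union of the at most nine sets

$$Z_2\Big(\bigcap_jI_j,\ \bigcap_j(G\setminus I_j)\Big),\qquad I_j\text{ a branch at }\tau_j.$$

These are contact sets of $m$-separated pairs. By compactness, every point of the product has a neighborhood whose preimage lies in the corresponding union with $Z_3$ in place of $Z_2$. By Lemma 2.2, the connected subsets of this preimage have diameter at most $CR^{1/\beta}$.

Refine these neighborhoods to an open cover of multiplicity at most $m+1\le d$. Pull it back to $W$, split its members into connected components, and pass to a finite subcover. The multiplicity is still at most $d$. By Lebesgue's theorem, some member meets two opposite faces, so $n-1\le CR^{1/\beta}$. ∎

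*Proof of Theorem 1.1(d).* Choose a cluster $I$ with between $N/3$ and $2N/3$ points. Two independent uniform points of $G$ lie on different sides of $I$ with probability at least $4/9$. Pass from one to the other by changing one coordinate at a time. Each of the three steps runs along a uniformly distributed grid line. Hence, in some direction, $M\ge4n^2/27$ lines meet both $I$ and its complement.

Choose adjacent points $x_a\in I$ and $y_a\notin I$ on each of these lines, and normalize the rows of $(B_{x_ay_b})$ to have unit diagonal. The squared Frobenius norm is at most

$$M+CM\sum_{v\in\mathbb Z^2,\ 0<\|v\|<n}\|v\|^{-2\alpha}\le CM\log n.$$

Now (2.3) and (2.4) give $R\ge cn^2/\log n$. ∎

**Remark 4.2.** The claim in the proof of Theorem 4.1 fails for three trees. Suppose that four points lie on the sides

$$(+,+,+),\quad(+,-,-),\quad(-,+,-),\quad(-,-,+)$$

of three cuts. Every cut divides the points, but no pair is separated by all three. Both the claim for two trees and this obstruction appear in the work of Chen, Tan and Xu on tree covers [8].

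## 5. Lower bounds for any number of trees

We now treat the trees one at a time and allow the scale to change. Sections 5.1 and 5.2 show that each additional tree lowers the dimension of the contact sets by at most one, in a quantitative sense. After $d-1$ trees, some contact set must therefore still contain a long connected piece. Section 5.3 shows that one more tree can divide such a piece only at the price of logarithmic rank.

### 5.1. Collapsing sets to lower dimension

The next two lemmas are versions of the union and Hurewicz theorems of dimension theory. The use of nested scales follows their large-scale counterparts [2, 5].

**Definition 5.1.** A bounded set $U\subset\mathbb R^d$ is *$q$-collapsible within $D$* if there is a Lipschitz map $g:\mathbb R^d\to\mathbb R^d$ such that

$$\sup_z\|g(z)-z\|\le D\qquad\text{and}\qquad\dim g(U)\le q.$$

For $\Lambda\ge1$, the set is *$(q,\Lambda,\sigma)$-thin* if $U^\delta$ is $q$-collapsible within $(\Lambda-1)\delta$ for every $\delta\ge\sigma$.

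Both properties pass to subsets, and no bound is placed on the Lipschitz constant. It is enough to define $g$ on $U$, since each coordinate of $g(z)-z$ has a Lipschitz extension, which we may truncate to $[-D,D]$. In particular, a finite union of disjoint compact sets of diameter at most $D$ is $0$-collapsible within $D$: send each set to one of its points.

**Lemma 5.2.** *If $U_i$ is $(q,\Lambda_i,\sigma)$-thin for $i=1,2$, then $U_1\cup U_2$ is $(q,\Lambda_1\Lambda_2,\sigma)$-thin.*

*Proof.* Given $\delta\ge\sigma$, let $g_1$ collapse $U_1^\delta$ and let $g_2$ collapse $U_2^{\Lambda_1\delta}$. The map $g=g_2\circ g_1$ moves points by at most

$$(\Lambda_1-1)\delta+(\Lambda_2-1)\Lambda_1\delta=(\Lambda_1\Lambda_2-1)\delta.$$

We have $\dim g(U_1^\delta)\le q$ because $g_2$ is Lipschitz. We have $\dim g(U_2^\delta)\le q$ because $g_1(U_2^\delta)\subset U_2^{\Lambda_1\delta}$. ∎

**Lemma 5.3.** *Let $W\subset\mathbb R^d$ be compact, and let $f:W\to|T|$ be continuous with $(q,\Lambda,\sigma)$-thin fibers. Then $W$ is $(q+1)$-collapsible within $\Lambda^2\sigma$.*

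*Proof.* By compactness, each $\tau\in|T|$ has a neighborhood whose preimage lies within $\sigma$ of $f^{-1}(\tau)$. We can therefore subdivide $|T|$ so finely that, for each vertex $u$, the preimage of the closed edges at $u$ lies in $U_u^\sigma$ for some fiber $U_u$.

For each vertex $u$, let $g_u$ collapse $U_u^\sigma$ within $(\Lambda-1)\sigma$. For each closed edge $e=[u,v]$, put $W_e=f^{-1}(e)$, and let $h_e$ collapse $U_u^{\Lambda\sigma}$ within $(\Lambda-1)\Lambda\sigma$. Then

$$\dim g_u(W_e)\le q,\qquad\dim g_v(W_e)\le q,\qquad\dim h_e\big(W_e^{(\Lambda-1)\sigma}\big)\le q. \tag{5.1}$$

Join $g_u$ to $h_e$ by the family of maps

$$\Gamma_e(s,z)=\begin{cases}(1-s)\,g_u(z)+s\,h_e(g_u(z)),&0\le s\le1,\\[2pt] h_e\big((2-s)\,g_u(z)+(s-1)\,z\big),&1\le s\le2.\end{cases}$$

For $2\le s\le4$, use the same formulas with $v$ and $4-s$ in place of $u$ and $s$. The family then ends at $g_v$. Each of its maps moves points by at most $(\Lambda^2-1)\sigma$.

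The image of $[0,1]\times W_e$ is a Lipschitz image of $[0,1]\times g_u(W_e)$, so it has dimension at most $q+1$. The same holds for $[3,4]\times W_e$. The image of $[1,3]\times W_e$ has dimension at most $q$, by the last bound in (5.1).

Choose a Lipschitz function $\phi_e:\mathbb R^d\to[0,4]$ equal to $0$ near $f^{-1}(u)$ and to $4$ near $f^{-1}(v)$. Define

$$g(z)=\Gamma_e(\phi_e(z),z),\qquad z\in W_e.$$

Near the fiber over a vertex $u$, all these formulas reduce to $g_u$. Thus $g$ is well defined and locally Lipschitz on the compact set $W$, and hence Lipschitz. It satisfies $\dim g(W)\le q+1$. ∎

### 5.2. Fewer than $d$ trees leave a long contact set

Let $\mathcal C(k,q,\Lambda)$ denote the following statement: for every $k$-separated pair and every $\sigma\ge1$, the set $Z_\sigma(X,Y)$ is $q$-collapsible within $\Lambda\sigma$.

**Lemma 5.4.** *For $\Lambda\ge1$, the statement $\mathcal C(k+1,q,\Lambda)$ implies $\mathcal C(k,q+1,2(3\Lambda)^6)$.*

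*Proof.* Let $(X,Y)$ be $k$-separated, put $W=Z_\sigma(X,Y)$, and let $f:W\to|T_{k+1}|$ be the map of Lemma 2.3.

Suppose that $f(z)=\tau$, and choose $y\in Y$ within $\sigma$ of $z$. Since $y\notin X$, the lemma provides $x\in X$ within $2\sigma$ of $z$ whose branch at $\tau$ does not contain $y$. Therefore

$$f^{-1}(\tau)\subset\bigcup_{I\text{ a branch at }\tau}Z_{2\sigma}(X\cap I,\ Y\setminus I).$$

There are at most three sets on the right, and each belongs to a $(k+1)$-separated pair.

For $\delta\ge2\sigma$, the $\delta$-neighborhood of such a set lies in the contact set of the same pair at scale $2\delta$. By hypothesis, that set is $q$-collapsible within $2\Lambda\delta\le(3\Lambda-1)\delta$. Each set on the right is therefore $(q,3\Lambda,2\sigma)$-thin. By Lemma 5.2, the fibers of $f$ are $(q,(3\Lambda)^3,2\sigma)$-thin, and Lemma 5.3 completes the proof. ∎

**Proposition 5.5.** *Let $T_1,\dots,T_k$ be cluster trees on $G$, with $0\le k<d$, and let $\Lambda\ge1$. Suppose that, for every $k$-separated pair and every $\sigma\ge1$, all components of $Z_\sigma(X,Y)$ have diameter at most $\Lambda\sigma$. Then*

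$$n\le(5\Lambda)^{6^k}.$$

*Proof.* A contact set has finitely many components, all compact, so $\mathcal C(k,0,\Lambda)$ holds. Since $5\cdot2(3\Lambda)^6\le(5\Lambda)^6$, applying Lemma 5.4 $k$ times gives $\mathcal C(0,k,D)$ with $D=\frac15(5\Lambda)^{6^k}$.

Let $X$ and $Y$ be the points of $G$ with even and odd coordinate sums. Then $Z_1(X,Y)$ contains the cube $W=[0,n-1]^d$. Hence some continuous $g$ moves points by at most $D$ and satisfies $\dim g(W)\le k<d$.

If $a\in[D,n-1-D]^d$, the map $z\mapsto a+z-g(z)$ sends $W$ into itself. By Brouwer's theorem it has a fixed point, so $a\in g(W)$. Since $g(W)$ has empty interior, $n-1\le2D$. Thus $n\le1+2D\le5D$. ∎

*Proof of the lower bounds in Theorem 1.1(c).* By Lemma 2.2, Proposition 5.5 applies with $k=m$ and $\Lambda=CR^{1/\beta}$. This gives $R\ge cn^{\beta/6^m}$. The improvement for $m\le2$ is Theorem 4.1. ∎

### 5.3. The last tree

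When $m=d$, the sets separated by all the trees may come close to each other near only one point, and Lemma 2.2 is of no use. Instead we find one interaction at each of many scales, placed so that these interactions are nearly independent.

**Lemma 5.6.** *Let $m\le d$, let $(X,Y)$ be $(m-1)$-separated, and let $\sigma\ge1$. Every component of $Z_\sigma(X,Y)$ has diameter at most $2^{CR}\sigma$.*

*Proof.* Let $\Gamma$ be a component of diameter $\Delta\sigma$. We may assume that $\Delta\ge3$.

*Choice of a cut.* Put $X'=X\cap\Gamma^\sigma$. The closed cubes of radius $\sigma$ about the points of $X'$ cover the connected set $\Gamma$, and each of them meets it. Any two points of $X'$ are therefore joined by a chain in $X'$ with steps of length at most $2\sigma$. Moreover, each point of $X'$ is within $2\sigma$ of $Y$.

Some coordinate ranges over an interval of length $\Delta\sigma$ on $\Gamma$. Sampling it at spacing $3\sigma$, we can mark $M=\lfloor\Delta/3\rfloor+1$ points of $X'$ whose values of that coordinate are at least $\sigma$ apart. Choose a cluster $I$ of $T_m$ such that $I$ and its complement each contain at least $M/3$ marks.

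*Choice of pairs.* Let $J\ge0$ be the largest integer with $1024^J\le M/2$. Put

$$\ell_a=1024^a\sigma,\qquad s_{ab}=16^{\,b-a}\ell_a\qquad(1\le b<a\le J),$$

with $\ell_a$ defined for all $1\le a\le J$. Then $2\sigma\le\ell_b\le s_{ab}$ and $\sum_{b<a}s_{ab}\le\ell_a/15$. We construct points $x_a\in X$ and $y_a\in Y$, on opposite sides of $I$, such that

$$\|x_a-y_a\|\le\ell_a,\qquad\operatorname{dist}\big(\{x_a,y_a\},\{x_b,y_b\}\big)\ge s_{ab}\quad(b<a). \tag{5.2}$$

Suppose that the pairs with $b<a$ have been chosen. Let $F$ be the union of the closed cubes of radius $3s_{ab}$ about the points $x_b$. Such a cube contains at most $6s_{ab}/\sigma+1\le7s_{ab}/\sigma$ marks. Hence $F$ contains at most $7\ell_a/(15\sigma)<M/3$ marks, and there are marks outside $F$ on both sides of $I$.

Join two such marks, one from each side, by a chain in $X'$ with steps at most $2\sigma$. Delete the points of the chain that lie in $F$. If points were deleted between two consecutive survivors, the polygonal path between those survivors lies in the union of the cubes of radius $4s_{ab}$ about the $x_b$. Projecting on each axis shows that its diameter is at most $\sum_b8s_{ab}\le8\ell_a/15$. All consecutive survivors are thus within $8\ell_a/15$ of each other.

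Some two consecutive survivors $x,x'$ lie on opposite sides of $I$. Take $y_a\in Y$ within $2\sigma$ of $x$, and let $x_a$ be the one of $x,x'$ that lies on the side opposite to $y_a$. Then

$$\|x_a-y_a\|\le8\ell_a/15+2\sigma\le\ell_a.$$

Both new points are at distance at least $3s_{ab}-2\sigma-\ell_b\ge s_{ab}$ from $x_b$ and $y_b$. This proves (5.2).

*The rank.* Replacing $I$ by its complement if necessary, we have $x_a\in I$ for a set of $J'\ge J/2$ indices. Form the matrix $(B_{x_ay_b})$ on these indices. The pair $(X\cap I,Y\setminus I)$ is $m$-separated, so this matrix has rank at most $mR$.

Multiply column $b$ by $\ell_b^{\alpha/2}$, and then divide each row by its diagonal entry. By (2.1) and (5.2), the resulting matrix $E$ satisfies, for $b<a$,

$$|E_{ab}|,\ |E_{ba}|\le\kappa^2\Big(\frac{\sqrt{\ell_a\ell_b}}{s_{ab}}\Big)^{\alpha}=\kappa^2\,2^{-\alpha(a-b)}.$$

Hence $\|E\|_F^2\le CJ'$, and (2.4) gives $J\le CR$. Finally,

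$$\Delta\le3M\le6\cdot1024^{J+1}\le2^{CR}.\qquad∎$$

*Proof of the lower bound in Theorem 1.1(b).* Let $m=d$. By Lemma 5.6, Proposition 5.5 applies with $k=d-1$ and $\Lambda=2^{CR}$. Taking logarithms gives $\log n\le CR$. This completes the proof of Theorem 1.1. ∎

**Remark 5.7.** Summing a near field of fixed size directly does not reduce the number of trees. Suppose that (2.1) is required only for $\|x-y\|\ge\ell$, where $\ell<n$ is a positive integer. Restrict the matrices and the trees to $G\cap\ell\mathbb Z^d$. The HSS ranks do not increase, so all the lower bounds hold with $\lceil n/\ell\rceil$ in place of $n$.

**Remark 5.8.** Since the lower bounds use only (2.1), they also hold for the Helmholtz kernel $e^{i\omega r}/r$ with real $\omega$, and for the Cauchy kernel $1/(z-z')$. For the same reason they hold on bi-Lipschitz images of the grid. For example, the $1/r$ kernel on such a grid on a surface patch in $\mathbb R^3$ requires rank at least $c\log N$ with two trees.

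## 6. Conclusions

The additive structure of DMK allows its neighbor interactions to be removed entirely, at the price of using several trees. For kernels satisfying (1.2), at fixed entrywise relative precision, bounded rank takes exactly $d+1$ trees. On uniform grids, polylogarithmic rank takes exactly $d$. For $1/r$ in two and three dimensions, we have found the order of the least rank for every number of trees, apart from one logarithmic factor for a single tree in three dimensions.

Several questions remain. For $d\ge4$ and $m<d$, our exponents do not match, and we do not claim that $n^{d-m}$ is optimal. The lower bounds do not capture the dependence on $\epsilon$. The constant in Theorem 3.3 is large, and we do not claim that the regrouped algorithm is faster in practice. Finally, we have shown that the summands have fast direct factorizations, but not how to combine them into a fast solver for their sum.
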